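# HEART Revisited: A Short and Corrected Convergence Proof for Vehicle-Edge-Cloud Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEART is a hierarchical federated learning scheme in which edge servers drop late vehicles and the cloud averages stale edge models. Its convergence theorem asserts a rate of $O(\ln G/\sqrt G)$ up to an error floor caused by dropout alone. We show that this theorem is false as printed, so it cannot be proved at full strength. We then give a short, self-contained proof of a corrected theorem with the same rate. The correction assumes smooth local losses and takes the floor to be of order $c^2(1-q\gamma)^2$, where $c$ bounds the gradients, $q$ is the share of data behind each cloud aggregation, and $\gamma$ is the edge participation rate. Both changes are necessary, and the floor is optimal up to an absolute constant. The proof uses one counting inequality, one change of variables, and the descent lemma. We also recover the printed inequality on an explicit parameter range, whose defining condition is sharp up to a factor of $\sqrt8$.

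## I. Introduction

Hierarchical Federated Learning (HFL) places edge servers (ESs) between the clients and a cloud server (CS). With vehicles as clients, waiting for every participant is costly. The HEART framework of Yang *et al.* [1] therefore lets each ES aggregate at a deadline, and lets the CS aggregate once $Q$ of the $M$ ESs have reported. The first rule discards data and the second introduces stale models. This paper examines the convergence guarantee for their combination, Theorem 1 in Appendix E of [1].

### A. Investigations on the Convergence of Asynchronous and Hierarchical FL

Synchronous client-edge-cloud training was analyzed in [2]. Mixing a stale model into the server model is the rule of FedAsync [3], and [4] analyzed a hierarchical version. Another line of work concerns bias. Stochastic Gradient Descent (SGD) with biased gradients has an error floor [5], and unequal work or participation changes the objective being minimized [6], [7]. Su *et al.* [8] obtained matching bounds on the floor under adversarial dropout, without stale models. Wang and Ji [9] showed that participation balanced over windows removes the floor. Table I places the closest results.

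*Table I: Scope of related analyses*

| Studies | Edge tier | Stale models averaged | Matching lower bound on the floor |
|---|:-:|:-:|:-:|
| [2] | ✓ | | |
| [3] | | ✓ | |
| [1], [4] | ✓ | ✓ | |
| [5], [8] | | | ✓ |
| This paper | ✓ | ✓ | ✓ |

Several of our ideas are borrowed. Lemma 1 adapts the biased-gradient argument of [5]. Virtual iterates are standard in asynchronous optimization [10], [11], and our weights $\lambda_g$ are a finite-horizon form of the influence coefficients of Tsitsiklis, Bertsekas and Athans [12]. Corollary 2 uses the balance condition of [9]. Propositions 1 and 2 are instances of the objective inconsistency described in [6], [7].

### B. Motivation and Overview of Our Methodology

Let $x_g$ be the global models, $f$ the global loss, and $\Gamma_G=\frac1G\sum_{g<G}\mathbb E\|\nabla f(x_g)\|^2$. Under Assumptions 1–5 of Section II, Theorem 1 of [1] claims that

$$
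\Gamma_G\le \frac{2\Delta_0}{\eta_0\sqrt G}+\frac{L\eta_0\sigma^2\ln G}{\sqrt G}+\frac{8L^2\varrho^2\eta_0^2c^2}{\sqrt G}+\frac{8c^2(1-\gamma)^2}{L^2\gamma^2}. \tag{1}
$$

Our $c,\varrho,\gamma$ are the $\mathrm c_1,\varrho_0,\gamma_{\min}$ of [1]. The constant $\Delta_0$ is described there as related to the initial Lyapunov value, but is not specified.

Without dropout, (1) forces $\Gamma_G\to0$. However, an ES that reports more often pulls the model toward its own data. Proposition 1 gives an instance with three ESs, no dropout, and $\Gamma_G=1/9$ for every $G$. **Hence (1) fails for every choice of $\Delta_0$, and what we prove is a corrected statement.** We know of no earlier correction.

The argument in [1] compares the iterates with an ideal edge model and a synchronous trajectory, and uses a Lyapunov function with memory. The classical treatment of stale averaging [12] relies on the convergence of products of stochastic matrices. We need none of these devices. Instead, we observe that the ESs absent from a round hold at most a $1-q$ share of the data. This one fact bounds both the bias of that round and the total weight with which its progress is later undone.

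### C. Summary of Contributions

- *A Short Proof of the Corrected Theorem:* Theorem 1 gives an explicit bound for any schedule of bounded age, any numbers of local and edge iterations, and any initial learning rate.
- *Recovery of the Original Claim Where It Holds:* Corollary 1 yields (1) for smooth local losses whenever $L\gamma(1-q\gamma)\le1-\gamma$. Corollary 2 gives a class of schedules for which asynchrony costs only a vanishing term.
- *Necessity of the Corrections:* Propositions 1–3 refute (1), match our floor, and show that local smoothness cannot be omitted.

Section II sets up the model, Section III proves the upper bounds, Section IV gives the counterexamples, and Section V concludes.

## II. Background and Preliminaries

### A. Problem Formulation and Notations

The theorem concerns one task at a time, so we omit the task index. Vehicle $n$ has a loss $f_n$ on $\mathbb R^d$ and a data share $p_n>0$, where $\sum_np_n=1$. We write $f=\sum_np_nf_n$ and $p(\mathcal N)=\sum_{n\in\mathcal N}p_n$. Round $g\ge0$ produces $x_{g+1}$, and all ESs start from a fixed $x_0$.

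**Definition 1 (Jobs).** A *job* $i$ is the work of one ES between two contacts with the CS. The ES receives $x_{\tau_i}$, enrolls a nonempty vehicle set $\mathcal N_i$, and runs $K$ edge iterations. In the $k$-th, each vehicle takes $H$ SGD steps from the current edge model. The ES then averages over the set $\mathcal A_{i,k}\subseteq\mathcal N_i$ that met the deadline, with weights $p_n/p(\mathcal A_{i,k})$. The final model $y_i$ is delivered in round $g_i\ge\tau_i$. The job is *open* in rounds $\tau_i,\dots,g_i$. The jobs open in round $g$ split into

$$
\mathcal I_g=\{i:g_i=g\}\quad\text{(delivered)},\qquad \mathcal P_g=\{i:\tau_i\le g<g_i\}\quad\text{(pending)}.
$$

**Definition 2 (Cloud Participation Rate).** Put $q_g=\sum_{i\in\mathcal I_g}p(\mathcal N_i)$, and let $q>0$ be a lower bound on all $q_g$. If every job enrolls a $1/M$ share of the data, we take $q=Q/M$.

With $|\mathcal I_g|=Q$, $w_i=p(\mathcal N_i)/q_{g_i}$ and $\beta=1-\alpha$, the CS computes

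$$
x_{g+1}=\alpha x_g+\beta\sum_{i\in\mathcal I_g}w_iy_i \tag{2}
$$

and returns it to the ESs that delivered.

**Remark 1 (Conventions).** We fix four points that [1] leaves implicit or ambiguous.

1. Edge weights sum to one, as in the proof of [1, Lemma 1]. Equation (3) of [1] divides by $p(\mathcal N_i)$ instead, which is the same when nobody drops out.
2. Jobs in $\mathcal I_g$ use the learning rate $\eta_g$, as in the proof of [1, Theorem 1].
3. Mini-batches are drawn independently, and the schedule $(\tau_i,g_i,\mathcal N_i,\mathcal A_{i,k})$ is deterministic. Theorem 1 extends by conditioning to random schedules independent of the mini-batches.
4. Jobs open in the same round have disjoint vehicle sets. Vehicles may change ES between jobs.

### B. Assumptions

The first five assumptions are those of [1].

**Assumption 1 (Global Loss).** $\nabla f$ is $L$-Lipschitz, and $\Delta=f(x_0)-\inf f$ is finite.

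**Assumption 2 (Gradients).** Stochastic gradients are unbiased with variance at most $\sigma^2$, and $\|\nabla f_n\|\le c$.

**Assumption 3 (Age and Learning Rate).** Every job has age $g_i+1-\tau_i\le\varrho$, where $\varrho$ is a positive integer. Also, $\eta_g=\eta_0/\sqrt{g+1}$ with $0<\eta_0\le1/(4L\varrho)$.

**Assumption 4 (Edge Participation).** $p(\mathcal A_{i,k})\ge\gamma\,p(\mathcal N_i)$ for some $\gamma\in(0,1]$.

**Assumption 5 (Mixing Weight).** $0\le\alpha\le1-\mathrm c_2/\varrho_{\max}$ for some $\mathrm c_2>0$, where $\varrho_{\max}$ is the largest age.

We add one assumption, which Proposition 3 shows cannot be omitted.

**Assumption 6 (Local Smoothness).** Every $\nabla f_n$, and hence $\nabla f$, is $\ell$-Lipschitz for some finite $\ell$.

Our proofs do not use the upper bound on $\eta_0$, and use Assumption 5 only through $0\le\alpha<1$.

## III. Convergence Analysis of HEART

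Fix a horizon $G\ge1$ and write

$$
U=HK,\quad h_g=\beta U\eta_g,\quad D=\sqrt{c^2+\sigma^2},\quad B=c(1-q\gamma),\quad S=\sum_{g<G}\eta_g^2\le\eta_0^2(1+\ln G).
$$

Unrolling the local steps in (2) gives

$$
\delta_g:=x_{g+1}-x_g=-h_gd_g-\beta\sum_{i\in\mathcal I_g}w_i(x_g-x_{\tau_i}). \tag{3}
$$

Here $d_g$ is a convex combination of stochastic gradients: each of the $H$ gradients computed by $n\in\mathcal A_{i,k}$ in edge iteration $k$ has coefficient $w_ip_n/(U\,p(\mathcal A_{i,k}))$. Let $\bar d_g$ be the same combination of the exact gradients at the same points. Three facts follow directly.

- **(F1)** Each vehicle contributes at most $U$ terms, so its total coefficient satisfies $v_{g,n}\le p_n/(q\gamma)$. We put $a_g=\sum_nv_{g,n}\nabla f_n$.
- **(F2)** Each stochastic gradient has second moment at most $D^2$. Thus $\mathbb E\|d_g\|^2\le D^2$, and each local iterate of a job $i\in\mathcal I_g$ is within $UD\eta_g$ of $x_{\tau_i}$ in root mean square.
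- **(F3)** The models $x_0,\dots,x_g$ depend only on jobs delivered before round $g$. Thus $\mathbb E[d_g-\bar d_g\mid x_0,\dots,x_g]=0$.

### A. Key Lemmas

The first lemma treats dropped vehicles and absent ESs together.

**Lemma 1 (Missing Data).** *Let $v$ be a probability vector with $sv_n\le p_n$ for all $n$, where $0<s\le1$, and let $a=\sum_nv_n\nabla f_n$. Then, at every point,*

$$
\|\nabla f\|^2-c^2(1-s)^2\le2s\langle\nabla f,a\rangle .
$$

*Proof.* We have $\|\nabla f-sa\|=\|\sum_n(p_n-sv_n)\nabla f_n\|\le c(1-s)$. Square, and discard $s^2\|a\|^2$. ∎

The second lemma removes the last sum in (3). Let $r_g=\sum_{g-\varrho<t<g}\|\delta_t\|$, with $\delta_t=0$ for $t<0$. By the age bound, $\|x_g-x_{\tau_i}\|\le r_g$ for every job open in round $g$. Pending jobs hold at most a $1-q$ share of the data, which gives the counting inequality

$$
\beta\sum_{i\in\mathcal P_t}w_i\le\theta:=\frac{\beta(1-q)}q\qquad\text{for all }t. \tag{4}
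$$

**Lemma 2 (Stale Models).** *Suppose $\theta<1$. There are deterministic $\lambda_0,\dots,\lambda_{G-1}\in[1-\theta,1]$ and points $z_g$ determined by $x_0,\dots,x_g$, with $z_0=x_0$, such that*

$$
z_{g+1}=z_g-\lambda_gh_gd_g,\qquad\|z_g-x_g\|\le r_g,\qquad\sum_{g<G}\eta_g\,\mathbb Er_g\le\frac{(\varrho-1)UDS}{1-\theta}. \tag{5}
$$

*Proof.* Set $\lambda_g=0$ for $g\ge G$, and define backwards

$$
\lambda_g=1-\beta\sum_{i\in\mathcal P_g}w_i\lambda_{g_i}\qquad(g<G). \tag{6}
$$

By (4) and induction, these values lie in $[1-\theta,1]$. Put

$$
z_g=x_g-\beta\sum_{i\in\mathcal P_g\cup\mathcal I_g}w_i\lambda_{g_i}(x_g-x_{\tau_i}).
$$

Jobs with $\tau_i=g$ contribute zero. Hence $z_0=x_0$, and for $g\ge1$ the sum may be taken over $\mathcal P_{g-1}$ instead. In particular, $\|z_g-x_g\|\le\theta r_g$. Writing $z_{g+1}$ as a sum over $\mathcal P_g$ and using (6) and (3), we get

$$
z_{g+1}-z_g=\Big(1-\beta\sum_{i\in\mathcal P_g}w_i\lambda_{g_i}\Big)\delta_g+\lambda_g\beta\sum_{i\in\mathcal I_g}w_i(x_g-x_{\tau_i})=-\lambda_gh_gd_g .
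$$

For the last claim, (3) and (F2) give

$$
\mathbb E\|\delta_g\|\le UD\eta_g+\beta\sum_{i\in\mathcal I_g}w_i\sum_{\tau_i\le t<g}\mathbb E\|\delta_t\|.
$$

Multiply by $\eta_g$ and sum over $g<G$. On the right, $\delta_t$ is charged only by jobs in $\mathcal P_t$, at most once each, and with $\eta_g\le\eta_t$. So (4) yields

$$
X:=\sum_{g<G}\eta_g\,\mathbb E\|\delta_g\|\le UDS+\theta X. \tag{7}
$$

Finally, $\sum_{g<G}\eta_g\mathbb Er_g\le(\varrho-1)X$, again because $\eta_g$ decreases. ∎

### B. The Corrected Theorem

**Theorem 1 (Corrected Convergence of HEART).** *Under Assumptions 1–6, for every $G\ge1$,*

$$
\Gamma_G\le\frac{6\Delta}{(1-\alpha)HK\eta_0\sqrt G}+\frac{36\,\varrho\,\ell HK\eta_0(c^2+\sigma^2)(1+\ln G)}{\sqrt G}+7c^2(1-q\gamma)^2. \tag{8}
$$

*Proof.* If $q\le3/5$, then $B\ge2c/5$, so $\Gamma_G\le c^2\le7B^2$. Otherwise $\theta<2/3$. Steps 1 and 2 use only $\theta<1$.

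**Step 1: Descent.** By smoothness, (5), (F2) and (F3),

$$
\mathbb Ef(z_{g+1})\le\mathbb Ef(z_g)-\lambda_gh_g\,\mathbb E\langle\nabla f(z_g),\bar d_g\rangle+\tfrac\ell2h_g^2D^2 .
$$

In the inner product, move every evaluation point to $x_g$. The point $z_g$ moves by at most $r_g$, and each local iterate moves by at most $\mathbb Er_g+UD\eta_g$ in expectation. All exact gradients have norm at most $c\le D$, so

$$
\mathbb E\langle\nabla f(z_g),\bar d_g\rangle\ge\mathbb E\langle\nabla f(x_g),a_g(x_g)\rangle-\ell D\,(2\,\mathbb Er_g+UD\eta_g).
$$

**Step 2: Summation.** Sum over $g<G$, divide by $\beta U$, and use (5):

$$
\begin{aligned}
\sum_{g<G}\lambda_g\eta_g\,\mathbb E\langle\nabla f(x_g),a_g(x_g)\rangle
&\le\frac\Delta{\beta U}+\ell UD^2S\Big(\frac{2(\varrho-1)}{1-\theta}+\frac32\Big)\\
&\le\frac\Delta{\beta U}+\frac{2\varrho\,\ell UD^2S}{1-\theta}=:R .
\end{aligned} \tag{9}
$$

By (F1), Lemma 1 applies with $s=q\gamma$. Therefore

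$$
\sum_{g<G}\lambda_g\eta_g\big(\mathbb E\|\nabla f(x_g)\|^2-B^2\big)\le2R. \tag{10}
$$

**Step 3: Removing the weights.** Since $1-\theta>1/3$, we have $\lambda_g\eta_g\ge\eta_0/(3\sqrt G)$. Also, $\sum_{g<G}\lambda_g\eta_g\le2\eta_0\sqrt G$. Thus $\Gamma_G\le6R/(\eta_0\sqrt G)+6B^2$, which implies (8). ∎

**Remark 2 (Best Iterate).** Whenever $\theta<1$, and in particular when $q>1/2$, inequality (10) gives

$$
\min_{g<G}\mathbb E\|\nabla f(x_g)\|^2\le c^2(1-q\gamma)^2+\frac{2R}{(1-\theta)\eta_0\sqrt G}.
$$

Proposition 2 attains this floor exactly.

### C. Recovering the Original Claim

**Corollary 1 (The Printed Form).** *Under Assumptions 1–6, there is a constant $\Delta_0$, depending on the problem parameters but not on $G$, such that*

$$
\Gamma_G\le\frac{2\Delta_0}{\eta_0\sqrt G}+\frac{L\eta_0\sigma^2\ln G}{\sqrt G}+8c^2(1-q\gamma)^2\qquad\text{for all }G\ge1. \tag{11}
$$

*In particular, (1) holds whenever $L\gamma(1-q\gamma)\le1-\gamma$.*

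*Proof.* Suppose $q\gamma<1$. From some $G_0$ on, the first two terms of (8) total at most $B^2$. For $G<G_0$, use $\Gamma_G\le c^2$ and take $\Delta_0=\eta_0c^2\sqrt{G_0}/2$.

Suppose $q\gamma=1$. Then no job is ever pending, so $x_{g+1}=x_g-h_gd_g$, and (F1) gives $a_g=\nabla f$. Put $e=\bar d_g-\nabla f(x_g)$ and $\xi=d_g-\bar d_g$. By (F2), $\mathbb E\|e\|^2\le(\ell UD\eta_g)^2$. The vector $\xi$ is a convex combination of martingale differences with coefficients at most $1/U$, so $\mathbb E\|\xi\|^2\le\sigma^2/U$.

Now $L$-smoothness, (F3), and the identity $2\langle\nabla f(x_g),\bar d_g\rangle=\|\nabla f(x_g)\|^2+\|\bar d_g\|^2-\|e\|^2$ give

$$
\begin{aligned}
\mathbb Ef(x_{g+1})-\mathbb Ef(x_g)\le{}&-\frac{h_g}2\mathbb E\|\nabla f(x_g)\|^2+\frac{Lh_g^2\sigma^2}{2U}\\
&+\mathbb E\Big[\frac{h_g}2\|e\|^2+Lh_g^2\langle e,\xi\rangle+\frac{h_g}2(Lh_g-1)\|\bar d_g\|^2\Big].
\end{aligned}
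$$

By Cauchy–Schwarz and $Lh_g-1\le(Lh_g)^2$, the second line is at most a constant times $\eta_g^3$, which is summable. Summing and using $h_g\ge\beta U\eta_0/\sqrt G$, we obtain

$$
\Gamma_G\le\frac{C+\beta L\eta_0\sigma^2(1+\ln G)}{\sqrt G}
$$

with $C$ independent of $G$. This implies (11). ∎

The qualitative message of [1] is that asynchrony affects only the vanishing terms. This is true for the following schedules.

**Corollary 2 (Balanced Schedules).** *In addition to Assumptions 1–6, suppose that:*

- *each ES always enrolls the same vehicles, holding a $1/M$ share of the data;*
- *$(1-\alpha)(M-Q)<Q$;*
- *for some $W$, all ESs deliver equally often in each block of rounds $jW,\dots,(j+1)W-1$.*

*Then $\Gamma_G\le2c^2(1-\gamma)^2+O\big((1+\ln G)/\sqrt G\big)$.*

*Proof.* Here $q=Q/M$, $\theta<1$, and (4) is an equality. The constant sequence $\lambda_g=1/(1+\theta)$, $g\ge0$, therefore solves (6) and lies in $[1-\theta,1]$. The proofs of (5) and (9) apply to it unchanged.

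The functions

$$
\Phi_g=2\gamma\langle\nabla f,a_g\rangle-\|\nabla f\|^2+c^2(1-\gamma)^2
$$

are bounded and Lipschitz, uniformly in $g$. Each ES delivers in a fraction $q$ of each block, so by (F1) the block average of $v_{g,n}$ is at most $p_n/\gamma$. By Lemma 1, the sum of the $\Phi_g$ over a block is nonnegative at every point.

In $\sum_{g<G}\eta_g\mathbb E\Phi_g(x_g)$, replace $\eta_g$ and $x_g$ by their values at the start of the block, and discard an incomplete last block. The result is nonnegative. Replacing $x_g$ costs $O(WX)$, and the other two changes cost $O(W\eta_0)$. Together with (7) and (9), this gives

$$
\sum_{g<G}\eta_g\big(\mathbb E\|\nabla f(x_g)\|^2-c^2(1-\gamma)^2\big)\le O(1+\ln G).
$$

Conclude using $\eta_g\ge\eta_0/\sqrt G$ and $\sum_{g<G}\eta_g\le2\eta_0\sqrt G$. ∎

## IV. Comparison with the Printed Bound

All examples are one-dimensional, use exact gradients, and start from $x_0=0$. They obey the age bound $\varrho=M-Q+1$ stated in [1, Definition 1]. For $\kappa>0$ and $b\ge0$, let $\varphi$ be a function with

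$$
\varphi'(x)=\min\{1,\max\{0,\,1+\kappa(x+b)\}\}.
$$

It is bounded below and $\kappa$-smooth, with $0\le\varphi'\le1$ everywhere and $\varphi'=1$ on $[-b,\infty)$.

### A. Impact of Unequal Participation

**Proposition 1 (Failure without Dropout).** *There is an instance satisfying Assumptions 1–6 with $\gamma=1$ and $\Gamma_G=1/9$ for all $G$. Hence Theorem 1 and Corollary 1 of [1] are false.*

*Proof.* Take $M=3$, $Q=2$, $H=K=1$, $\alpha=0$, $\kappa=1$, $b=0$, and any admissible $\eta_0$. Each ES has one vehicle of share $1/3$, with losses

$$
f_1=-3\varphi,\qquad f_2=f_3=2\varphi,\qquad\text{so that}\qquad f=\varphi/3 .
$$

ES 1 delivers in every round, while ESs 2 and 3 alternate. As long as the iterates are nonnegative, (2) gives $\delta_0=\eta_0/2$ and

$$
x_{g+1}=\tfrac12(x_g+3\eta_g)+\tfrac12(x_{g-1}-2\eta_g),\qquad\text{i.e.,}\qquad\delta_g=\tfrac12(\eta_g-\delta_{g-1})\quad(g\ge1).
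$$

Since $\eta_{g-1}/2<\eta_g$, induction gives $0<\delta_g\le\eta_g/2$. Thus $x_g\ge0$ and $f'(x_g)=1/3$ for all $g$, whereas the right side of (1) tends to zero. ∎

**Remark 3 (Other Readings of the Claim).** A footnote in [1] takes $G$ to be the first time that $\|x_G-x_{G-1}\|\le\zeta$. Here the increments are positive and tend to zero, so this time is finite and tends to infinity as $\zeta\to0$. Hence (1) also fails under that reading.

It also fails if each job uses the learning rate of its starting round. In that case $x_{g+1}=\frac12(x_g+x_{g-1}+3\eta_g-2\eta_{g-1})\ge0$, so again $f'(x_g)=1/3$. The normalization of the edge weights is irrelevant, since nobody drops out.

**Proposition 2 (Tightness of the Floor).** *Let $2\le Q\le M$, $q=Q/M$, and $\gamma\in(0,1]$ with $q\gamma<1$. For any $L,c,H,K$ and admissible $\eta_0,\alpha$, there is an instance satisfying Assumptions 1–6 with $|f'(x_g)|=c(1-q\gamma)$ for all $g$.*

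*Proof.* Take $\kappa=L/B$ and $b=U\eta_0c$. Each ES has one vehicle of share $\gamma/M$ that always meets the deadline. If $\gamma<1$, it has another of share $(1-\gamma)/M$ that never does. The first $Q-1$ ESs deliver in every round, and the other $M-Q+1$ take turns.

Give the punctual vehicles of the first $Q-1$ ESs the loss $-c\varphi/(Q-1)$, and all other vehicles the loss $c\varphi$. Then

$$
f=\Big(\gamma\,\frac{M-Q}M+1-\gamma\Big)c\,\varphi=B\varphi,
$$

whose smoothness constant is exactly $L$. A job started at $0$ stays in $[-b,b]$, where all losses are linear. The $Q$ delivered slopes sum to zero in every round. By induction, $x_g=0$ for all $g$, and $f'(0)=B$. ∎

Thus the floor in (8) is optimal within a factor of $7$. Moreover, (1) fails for large fixed horizons on this instance whenever

$$
L\gamma(1-q\gamma)>\sqrt8\,(1-\gamma).
$$

So the condition in Corollary 1 is sharp up to $\sqrt8$. Taking $Q=M$ shows that the factor $L^{-2}$ in (1) is incorrect even for a synchronous cloud.

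### B. Impact of Local Smoothness

**Proposition 3 (Necessity of an Added Assumption).** *There is an instance satisfying Assumptions 1–5 with $q=\gamma=1$, $c=6$, and $\Gamma_G=1$ for all $G$.*

*Proof.* Take $M=Q=K=1$, $H=2$, $\alpha=0$, $\kappa=1$, $\eta_0=1/4$, and $b=2\eta_0$. Put $u_g=\sum_{t<g}\eta_t$ and $\tilde u_g=u_g-2\eta_g$. Then $\tilde u_0,\tilde u_1\in[-b,0)$. For $g\ge2$ we have $u_{g-2}<\tilde u_g<u_{g-1}$, because $\eta_{g-1}<2\eta_g<\eta_{g-1}+\eta_{g-2}$.

The two sequences are therefore disjoint, and both tend to infinity. Choose a $C^\infty$ function $\psi$ with $-5\le\psi'\le1$, $\psi'(u_g)=1$ and $\psi'(\tilde u_g)=-5$ for all $g$. Give two vehicles of equal share the losses $\varphi+\psi$ and $\varphi-\psi$, so that $f=\varphi$.

Starting at $u_g$, the first vehicle moves to $\tilde u_g$ and then to $u_g+2\eta_g$. The second has zero gradient and stays at $u_g$. Their average is $u_{g+1}$. Hence $x_g=u_g$ and $f'(x_g)=1$ for all $g$. ∎

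Under Assumptions 1–5 alone, the trivial bound $\Gamma_G\le c^2$ is therefore optimal within a factor of $36$, even with full participation.

**Remark 4 (Gaps in the Original Argument).** No term of the drift inequality in [1] accounts for the difference between the cloud weights and the data shares. Separately, the constant dropout error carries a factor $1/\eta_g$ in Step 2 of that proof, but a factor $\eta_g$ in Step 3.

## V. Conclusion and Future Work

The convergence theorem of HEART does not hold as printed. With smooth local losses, its $O(\ln G/\sqrt G)$ rate has a short proof, and the correct worst-case floor is of order $c^2(1-q\gamma)^2$. These findings concern the convergence guarantee only, and do not bear on the scheduling experiments of [1]. It remains to determine the exact constant in the floor of $\Gamma_G$, which lies between $1$ and $7$, and to treat schedules that depend on the sampled mini-batches.
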